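# Limits of exact support detection on a grid for heavy-tailed multivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid based estimator of Lehtomaa and Resnick describes the extremal dependence of a regularly varying vector in $\mathbb R^N_+$ by listing the cells, of side $1/m$, that carry angular mass. We determine how much data is needed for this list to be free of errors. The dimension $d=N-1\ge2$ is fixed.

Suppose the grid is randomly shifted, radius and angle are independent, and the angular density is bounded above and below on a smoothly bounded support. Then the probability of an error vanishes if and only if the number $k$ of extremes satisfies $k/m^{d^2}\to\infty$.

We next consider a class that includes Lipschitz supports and satisfies a second order condition with exponent $\rho$ in total variation. If the grid is placed independently of the data, the minimax threshold for the sample size is $m^{d^2+(d^2-d+1)/\rho}$. A filtered estimator attains it, whereas the original estimator on a randomly shifted grid needs $m^{d^2+d^2/\rho}$ observations however it is tuned. Shifting and rotating the grid in response to the data lowers the threshold by at most a power of $\log m$.

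## 1 Introduction

We study two questions about support detection. How fine can a grid be if all of its cells are to be classified correctly? How much can be gained from a better estimator or a better placed grid?

The support of the angular measure tells a risk manager which combinations of large losses remain possible far in the tail. Lehtomaa and Resnick [14] replace it by its *rasterized support*, the collection of grid cells with positive mass. They estimate this collection by keeping the cells that receive more than a fraction $q$ of the $k$ largest observations. A missed cell is a set of possible scenarios that has been declared impossible.

Under their conditions, the estimate on a fixed grid eventually agrees with its population version, and the estimate on refining grids is Hausdorff consistent [14, Section 2]. They observe that it need not cover the support when the grid is refined quickly [14, Remark 2.2]. They also suggest adjusting the position of the grid to the data [14, Section 1.6]. They do not quantify the admissible resolution or the benefit of the adjustment.

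Other work on angular supports concerns intervals in the bivariate case [6, 16] or the faces of the simplex [2, 9]. Classical set estimation measures error by Hausdorff distance or volume [5, 7, 13]. For regular supports, Hausdorff accuracy $1/m$ is reached with order $m^d\log m$ points [5]. We know of no earlier threshold for exact recovery on a refining grid.

The results are as follows, with $d=N-1\ge2$.

1. For every smoothly bounded support with a density bounded above and below, the estimator of [14] on a randomly shifted grid has its threshold at $k\asymp m^{d^2}$ (Theorem 3.1). Here radius and angle are independent.
2. Over the class $\mathcal P$ of Definition 1.1, the smallest worst-case error probability for a grid placed independently of the data has exact order $\min(1,\varepsilon)$, where
$$\varepsilon=\Big(\frac{n_m}{n}\Big)^{\rho/(d(1+\rho))},\qquad n_m=m^{d^2+(d^2-d+1)/\rho}, \tag{1.1}$$
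and $n$ is the sample size (Theorem 4.1).
3. Over the same class, the estimator of [14] on a randomly shifted grid has threshold $m^{(d-1)/\rho}n_m$, even if an oracle chooses $k$ and $q$ (Theorem 3.2).
4. If $n$ is below $n_m$ by a sufficient power of $\log m$, every procedure fails on some fixed law in $\mathcal P$, even if it chooses the grid placement from the data (Theorem 4.2).

Several tools are borrowed. Random placement of a lattice is customary in digital image analysis [10]. The variance calculation in Lemma 3.1 is Kendall's method [12], which has been applied to thin annuli in [3, 4]. The lower bounds use independent boundary perturbations as in [13] and confine them to the far tail as in [8, 11]. Removing points with sparse neighborhoods is a familiar denoising device; see [1].

### 1.1 Why counting cells may mislead

There are about $m^d$ cells, so one might expect $m^d\log m$ extremes to be enough. The difficulty comes from cells that barely touch the support.

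**Example 1.1.** Let $N=3$. The mapping used in [14] sends the simplex to the triangle with vertices $(0,0)$, $(1,0)$ and $(1/2,\sqrt3/2)$. Let the angle be uniform on this triangle and independent of the radius. Fix any shift of the square grid.

Since $\sqrt3$ has bounded partial quotients, any $L$ consecutive multiples of it are $C/L$-dense modulo one. Hence, for large $m$, some grid vertex with first coordinate in $[1/8,3/8]$ lies below the side $x_2=\sqrt3x_1$ at a vertical distance in $(0,C/m^2]$. The cell with this lower right corner has positive mass at most $C/m^4$. The estimate is therefore exact with probability at most $Ck/m^4$, for every $q\ge0$.

### 1.2 Structure of the paper

The remainder of this section fixes the model. Section 2 introduces the filtered estimator and proves upper bounds. Section 3 finds the limits of the estimator of [14]. Section 4 proves lower bounds for arbitrary procedures.

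### 1.3 Basic definitions

We write $B(x,r)$ for the open Euclidean ball and $|E|$ for Lebesgue measure. A point of $\mathbb R^d$ is written $x=(x',x_d)$. The total variation distance is $\|\nu-\mu\|_{TV}=\sup_E|\nu(E)-\mu(E)|$. A number is *dyadic* if it equals $2^{-i}$ for an integer $i\ge0$.

The positive constants $c$, $C$ and $m_0$ depend only on $d$ and the model parameters. In statements about one fixed law they may depend on that law. We use Chernoff's bound in the following form: a sum of independent indicators with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

### 1.4 Multivariate regular variation

Fix a similarity $T$ from the unit simplex of $\mathbb R^N_+$ onto a regular simplex $\Delta\subset\mathbb R^d$ with edge length one. For a random vector $\mathbf Z\in\mathbb R_+^N\setminus\{0\}$, set $R=\|\mathbf Z\|_1$ and $U=T(\mathbf Z/R)$. We always assume that $R$ has a continuous distribution with a regularly varying tail.

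**Definition 1.1.** Let $\rho,c_0,C_0>0$ and $A\ge0$. The law of $\mathbf Z$ belongs to $\mathcal P=\mathcal P(\rho,A,c_0,C_0)$ if there is a probability measure $\mu$ on $\Delta$, with support $K$, such that:

- **(A1)** $\|\mathbb P(U\in\cdot\mid R>r)-\mu\|_{TV}\le A\,\mathbb P(R>r)^\rho$ for all $r$;
- **(A2)** $\mu(B(x,r))\ge c_0r^d$ for all $x\in K$ and $0<r\le1$;
- **(A3)** for $0<r\le1$, the boundary $\partial K$ can be covered by at most $C_0r^{1-d}$ balls of radius $r$.

By (A1), $\mathbf Z$ is multivariate regularly varying and $\mu$ is the image of its angular measure under $T$. Condition (A2) is the usual standardness assumption of set estimation. The class allows disconnected and lower dimensional supports.

In Theorems 3.2, 4.1 and 4.2 we assume that $A>0$, and that $c_0$ is small enough and $C_0$ large enough in terms of $d$. This ensures that $\mathcal P$ contains the laws constructed there.

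### 1.5 Simplex mappings and grid placements

Rescaling $T$ has the same effect as changing $m$. The remaining freedom in $T$ is a rigid motion of the grid.

**Definition 1.2.** A *placement* consists of an orthogonal matrix $O$ and a vector $u\in[0,1)^d$. Its cells are
$$m^{-1}O\big(j+u+[0,1)^d\big),\qquad j\in\mathbb Z^d.$$
The rasterized support $\mathrm{Rast}$ is the collection of cells $M$ with $\mu(M)>0$. In the *randomly shifted grid*, $O$ is the identity and $u$ is uniform and independent of the data.

The hyperplanes containing the cell faces are called *walls*. A ball is *cut* if it meets a wall. For the randomly shifted grid and a fixed ball of radius $r$,
$$\mathbb P(\text{the ball is cut})\le2dmr. \tag{1.2}$$

## 2 Support estimation

The grid is randomly shifted throughout Sections 2 and 3.

### 2.1 The estimators

Given $n$ iid observations, let $\hat\mu_k$ be the empirical measure of the angles $U$ of the $k$ observations with largest $R$. The estimator of [14] is
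$$\widehat{\mathrm{Rast}}(k,q)=\{M:\hat\mu_k(M)>q\}.$$

**Definition 2.1.** Set $\kappa=c_0/(4\cdot10^d)$. An atom $y$ of $\hat\mu_k$ is *retained* if
$$\hat\mu_k(B(y,r))\ge\kappa r^d\qquad\text{for all }0<r\le1.$$
The *filtered estimator* $\widetilde{\mathrm{Rast}}(k)$ is the collection of cells that contain a retained point.

A single observation can thus establish a cell, provided that it has enough neighbors at every scale.

### 2.2 Shallow cells and retained points

The *depth* of a cell $M$ that meets $K$ is
$$a(M)=\sup_{x\in K\cap M}\operatorname{dist}(x,M^c).$$
If the depth is positive, it is attained at some $x_M\in K$, and $B(x_M,a(M))\subset M$.

**Lemma 2.1.** *Assume (A3). For $0<a\le1/(4m)$, the expected number of cells that meet $K$ and have depth less than $a$ is at most $Cm^da$.*

*Proof.* Put $h=1/m$ and, for $0\le i\le d$,
$$Q_i=[0,h]^i\times[a,h-a]^{d-i},\qquad E_i=\{x-y:x\in K,\ y\in Q_i\}.$$
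The lowest corner of a cell in question belongs to $D=E_d\setminus E_0$. The expected number of such cells is therefore at most $m^d|D|$.

If $z\in D$, then $z+[0,h]^d$ meets both $K$ and its complement, and hence meets $\partial K$. By (A3), $D$ is covered by $Cm^{d-1}$ axis-parallel cubes of side $h$. Let $W$ be one of them.

On a line parallel to the $i$th axis, $E_{i-1}$ is a union of intervals of length $h-2a\ge h/2$, and $E_i$ is its closed $a$-neighborhood. At most five components of this union come within distance $a$ of a given segment of length $h$. Each adds length at most $2a$. Thus
$$|W\cap(E_i\setminus E_{i-1})|\le10ah^{d-1}.$$
Summing over $i$ and $W$ gives $|D|\le Ca$. ∎

Letting $a\downarrow0$ shows that, almost surely, $\mathrm{Rast}$ is exactly the collection of cells that meet $K$.

**Lemma 2.2.** *Let $0<a\le1/2$. Suppose $\hat\mu_k(B(x,r))\ge c_0r^d/4$ for every dyadic $r\in[a/2,1]$. Then $B(x,a)$ contains a retained point.*

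*Proof.* The assumption gives
$$\hat\mu_k(B(x,r))\ge5^d\kappa r^d\qquad\text{for all }r\in[a,1].$$
Suppose that no atom $y\in B(x,a)$ is retained. For each of them choose $r_y\le1$ with $\hat\mu_k(B(y,r_y))<\kappa r_y^d$. We must have $r_y<2a$, since otherwise $B(y,r_y)\supset B(x,r_y/2)$ would contradict the display.

By the finite Vitali covering lemma, there is a disjoint subfamily of the balls $B(y,r_y/3)$ whose threefold enlargements cover all these atoms. The disjoint balls lie in $B(x,5a/3)$, so their radii satisfy $\sum r_y^d\le(5a)^d$. Consequently
$$\hat\mu_k(B(x,a))<\kappa\sum r_y^d\le5^d\kappa a^d,$$
which is a contradiction. ∎

### 2.3 The probability of exact recovery

**Theorem 2.1.** *Suppose the law of $\mathbf Z$ is in $\mathcal P$, $m\ge4$ and $m^{d^2}\le k<n$. For the randomly shifted grid,*
$$\mathbb P\big(\widetilde{\mathrm{Rast}}(k)\ne\mathrm{Rast}\big)\le Cm^dk^{-1/d}+CA\,mk^{1-1/d}(k/n)^\rho, \tag{2.1}$$
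$$\mathbb P\big(\widehat{\mathrm{Rast}}(k,0)\ne\mathrm{Rast}\big)\le Cm^dk^{-1/d}+CA\,k(k/n)^\rho. \tag{2.2}$$

*Proof.* Condition on the $(k+1)$st largest radius. The $k$ selected angles are then an iid sample from a law $\nu$ with
$$\|\nu-\mu\|_{TV}\le\eta:=AV_*^\rho,$$
where $V_*$ is distributed as the $(k+1)$st smallest of $n$ uniform variables. For an integer $p\ge\rho$ we have $\mathbb EV_*^p\le((k+p)/n)^p$. Jensen's inequality gives $\mathbb E\eta\le CA(k/n)^\rho$.

Put $\ell=k^{-1/d}$, so that $\ell\le1/(4m)$. For (2.1) it suffices to bound the conditional error probability by $C(m^d\ell+\eta m\ell^{1-d})$.

*Missed cells.* Call $x\in K$ *depleted at scale $r$* if $\nu(B(x,r))<c_0r^d/2$. For each dyadic $r\in[\ell/2,1]$, choose a maximal $2r$-separated set of points depleted at that scale. The balls of radius $r$ around these points are disjoint, and on each of them $\mu-\nu$ exceeds $c_0r^d/2$. There are therefore at most $2\eta/(c_0r^d)$ chosen points.

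Let $F_1$ be the event that, for some such $r$, the ball of radius $5r$ around a chosen point is cut. By (1.2) and $d\ge2$,
$$\mathbb P(F_1)\le C\eta m\sum_rr^{1-d}\le C\eta m\ell^{1-d}.$$
Let $F_2$ be the event that some cell meeting $K$ has depth less than $\ell$. By Lemma 2.1, $\mathbb P(F_2)\le Cm^d\ell$.

Fix a shift outside $F_1\cup F_2$ and a cell $M$ meeting $K$. The point $x_M$ is not depleted at any dyadic scale $r\in[a(M)/2,1]$. Otherwise it would be within $2r$ of both a chosen point and a wall, and $F_1$ would occur. Lemma 2.2 and Chernoff's bound now show that $M$ is missed with probability at most
$$\sum_{\text{dyadic }r\ge a(M)/2}e^{-c_0kr^d/16}\le Ce^{-cka(M)^d}.$$

We sum over the cells and average over the shift. Lemma 2.1 applies to each depth range $[2^i\ell,2^{i+1}\ell)$ with $2^{i+1}\ell\le1/(4m)$. The remaining cells number at most $Cm^d$ and have depth at least $1/(8m)$. The total is at most
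$$Cm^d\ell\sum_{i\ge0}2^ie^{-c2^{id}}+Cm^de^{-ck/m^d}\le Cm^d\ell,$$
where we used $k/m^d\ge\sqrt k$.

*False cells.* Now condition on the sample and put $\hat\eta=\hat\mu_k(K^c)$. A retained point creates a false cell only if it lies in a different cell from its nearest point of $K$.

At most $k\hat\eta$ points have distance from $K$ in $(0,\ell)$. By (1.2), they create a false cell with probability at most $Ck\hat\eta m\ell=C\hat\eta m\ell^{1-d}$.

For dyadic $r\in[\ell/2,1]$, consider the retained points whose distance from $K$ lies in $[r,2r)$. For each such point $y$, the ball $B(y,r)$ lies outside $K$ and has empirical mass at least $\kappa r^d$. A maximal $2r$-separated subset of these points thus has at most $\hat\eta/(\kappa r^d)$ elements.

Each of the points lies, together with its nearest point of $K$, in the ball of radius $5r$ around one of these elements. So this scale contributes at most $C\hat\eta mr^{1-d}$. The sum over $r$ is at most $C\hat\eta m\ell^{1-d}$. Since the conditional mean of $\hat\eta$ given $\nu$ is at most $\eta$, this proves (2.1).

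For (2.2), couple the $k$ angles with an iid sample from $\mu$ so that the samples differ with probability at most $k\eta$. A sample from $\mu$ creates no false cell. Every cell it leaves empty is also missed by the filtered estimator. The preceding bound with $\eta=0$ completes the proof. ∎

## 3 Limits of the grid based estimator

### 3.1 Grid vertices near a curved boundary

Call $\mu$ *smoothly supported* if $K$ is the closure of an open set with $C^\infty$ boundary and $\mu$ has a density that is bounded and bounded away from zero on $K$. No convexity is assumed.

We use the following classical estimate [15, Chapter VIII, Section 3]. A smooth compactly supported density on a smooth hypersurface in $\mathbb R^d$ with nonvanishing Gaussian curvature has Fourier transform $O(|\zeta|^{-(d-1)/2})$.

**Lemma 3.1.** *If $\mu$ is smoothly supported, there are $C_1,\delta_0>0$ such that, for $m\ge m_0$ and $0<\delta\le\delta_0$,*
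$$\mathbb P\big(0<\mu(M)\le C_1\delta^d\text{ for some cell }M\big)\ge\frac{m^d\delta}{C+m^d\delta}.$$

*Proof.* At a point of $K$ farthest from the origin, all principal curvatures of $\partial K$ are positive. The Gauss map is a local diffeomorphism there, so a nearby point has a normal with no zero coordinate. After reflecting axes, we may assume that all its coordinates are positive.

Near this point $K=\{x_d\le\phi(x')\}$, where $\phi$ is smooth, its Hessian is nonsingular, and $\partial_i\phi\le-b_0<0$ for $i<d$. Choose nonzero smooth functions $\chi,\psi\ge0$, with $\chi$ compactly supported in a small part of this chart and $\psi$ compactly supported in $(0,1)$. Define
$$F(x)=\chi(x')\,\psi\Big(\frac{\phi(x')-x_d}{\delta}\Big),\qquad X=\sum_{j\in\mathbb Z^d}F\Big(\frac{j+u}{m}\Big).$$

If $X>0$, some grid vertex $z$ satisfies $0<\phi(z')-z_d<\delta$. For large $m$ and small $\delta$, the cell with lowest corner $z$ lies in the chart. Its intersection with $K$ has positive volume and is contained in
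$$z+\Big\{y\ge0:\ y_d+b_0\sum_{i<d}y_i\le\delta\Big\}.$$
This cell has mass in $(0,C_1\delta^d]$.

As a periodic function of $u$, $X$ has Fourier coefficients $m^d\hat F(m\xi)$, $\xi\in\mathbb Z^d$. Thus $\mathbb EX=cm^d\delta$, and Parseval's identity gives
$$\operatorname{Var}X=m^{2d}\sum_{\xi\ne0}|\hat F(m\xi)|^2.$$
Here
$$\hat F(\zeta)=\delta\,\hat\psi(-\delta\zeta_d)\,I(\zeta),\qquad I(\zeta)=\int\chi(x')e^{-2\pi i(\zeta'\cdot x'+\zeta_d\phi(x'))}\,dx'.$$

Let $L=1+2\sup|\nabla\phi|$, the supremum being over the support of $\chi$. When $|\zeta'|\ge L|\zeta_d|$, the gradient of the phase has size at least $c|\zeta|$. Repeated integration by parts gives $|I(\zeta)|\le C|\zeta|^{-d}$. These frequencies contribute at most $C\delta^2$ to the variance.

Among the other frequencies, at most $C|l|^{d-1}$ have $\xi_d=l\ne0$. For each of them the quoted estimate gives $|I(m\xi)|^2\le C(m|l|)^{1-d}$. Since $|\hat\psi(t)|\le C/(1+|t|)$, their contribution is at most
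$$Cm^{d+1}\delta^2\sum_{l\ne0}(1+\delta m|l|)^{-2}\le Cm^d\delta.$$
Hence $\operatorname{Var}X\le C\,\mathbb EX$. The lemma follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

### 3.2 The threshold without pre-asymptotic noise

**Theorem 3.1.** *Suppose $R$ and $U$ are independent and $\mu$ is smoothly supported. Put $\tau=m^dk^{-1/d}$. For the randomly shifted grid, $m\ge m_0$ and $1\le k<n$,*
$$c\min(1,\tau)\le\mathbb P\big(\widehat{\mathrm{Rast}}(k,0)\ne\mathrm{Rast}\big)\le C\tau, \tag{3.1}$$
$$\mathbb P\big(\widehat{\mathrm{Rast}}(k,q)=\mathrm{Rast}\text{ for some }q\ge0\big)\le C\tau^{-d/(d+1)}. \tag{3.2}$$

*Proof.* The law satisfies Definition 1.1 with $A=0$ and suitable $c_0,C_0$. The upper bound in (3.1) follows from (2.2) when $\tau\le1$ and is trivial otherwise.

The selected angles are iid with law $\mu$. A cell of mass at most $C_1\delta^d$ is therefore hit with probability at most $C_1k\delta^d$. If it is not hit, it is missed for every $q\ge0$.

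Take $\delta=ck^{-1/d}$ with $c\le\delta_0$ and $C_1c^d\le1/2$. Lemma 3.1 then gives the lower bound in (3.1).

For (3.2), take $\delta=m^{-d}\tau^{d/(d+1)}$. Since $\tau\le m^d$, this is at most $\delta_0$ for large $m$. The probability in (3.2) is at most
$$\frac{C}{m^d\delta}+C_1k\delta^d\le C\tau^{-d/(d+1)}.\qquad∎$$

**Remark 3.1.** There are no false cells in this model, so exact recovery is the same as covering $K$. The theorem therefore quantifies [14, Remark 2.2]. Coverage has probability tending to one precisely when $m=o(k^{1/d^2})$.

**Remark 3.2.** Some assumption on the shape is needed. Let $\mu$ be uniform on an axis-parallel cube. With probability at least $1-C\theta$, each of its faces is at distance at least $\theta/m$ from all parallel walls. Every cell meeting the cube then has mass at least $c\theta^dm^{-d}$. By a union bound, $k/(m^d\log m)\to\infty$ suffices for this support.

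### 3.3 The threshold with pre-asymptotic noise

A positive $q$ is meant to remove observations outside the support. It also removes cells that barely touch the support, and no tuning avoids this conflict.

**Theorem 3.2.** *Let the grid be randomly shifted, let $m\to\infty$ and let $n=n(m)$.*

*(a) If $n/m^{d^2+d^2/\rho}\to\infty$, then $k$ can be chosen so that $\mathbb P(\widehat{\mathrm{Rast}}(k,0)=\mathrm{Rast})\to1$ uniformly over $\mathcal P$.*

*(b) There is a fixed law in $\mathcal P$, with $K$ a ball, such that $n/m^{d^2+d^2/\rho}\to0$ implies*
$$\mathbb P\big(\widehat{\mathrm{Rast}}(k,q)=\mathrm{Rast}\text{ for some }k\text{ and }q\big)\to0.$$

*Proof.* For (a), choose $k$ with $k/m^{d^2}\to\infty$ and $k^{1+\rho}/n^\rho\to0$, and apply (2.2).

For (b), let $\mu$ be uniform on a closed ball $K\subset\Delta$, and fix $y_0\in\Delta\setminus K$. Let $V$ be uniform on $(0,1)$ and put $R=V^{-1/\alpha}$, for any $\alpha>0$. Given $V=t$, let $U=y_0$ with probability $\theta t^\rho$, where $\theta=\min(A,1)/2$. Otherwise draw $U$ from $\mu$. This law is in $\mathcal P$.

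Choose $\sigma\to0$ such that
$$\sigma m^{d^2}\to\infty,\qquad w:=(n\sigma^{1+1/\rho})^{1/2}\to0.$$
By Lemma 3.1, with probability tending to one there is a cell $M_1$ with $0<\mu(M_1)\le\sigma$. Fix such a shift. For large $m$, the cell $M_0$ containing $y_0$ has $\mu(M_0)=0$.

Put $t_0=\sigma^{1/\rho}/w$. The probability that an observation with $V\le t_0$ falls in $M_1$ is at most $nt_0\sigma=w$.

Next consider the observations with $V>t_0$ that fall in $M_0\cup M_1$, in order of decreasing radius. Given their indices and radii, they fall in $M_1$ independently, each with probability at most
$$\beta=\frac{\sigma}{\theta t_0^\rho}=\frac{w^\rho}{\theta}.$$
The running count in $M_1$ minus the running count in $M_0$ is dominated by a simple random walk with upward probability $\beta$. For $\beta<1/2$, this walk ever becomes positive with probability $\beta/(1-\beta)\to0$.

Thus, with probability tending to one, $\hat\mu_k(M_1)\le\hat\mu_k(M_0)$ for every $k$. On this event, any threshold that accepts $M_1$ also accepts $M_0$. ∎

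## 4 Lower bounds for all procedures

A *procedure* uses the sample and auxiliary randomness to output a placement and a collection of its cells. It may depend on $m$ and on the parameters of $\mathcal P$. It is *exact* if its output equals $\mathrm{Rast}$ for the placement it has chosen.

### 4.1 A family of Lipschitz supports

Translate coordinates so that $[-b,b]^d\subset\Delta$, where $b>0$ depends only on $d$. We start with the box $K_*=[0,b]^{d-1}\times[-b,0]$ and place narrow cones on its top face.

Take a finite or countable family of cubes in $[0,b]^{d-1}$ with disjoint interiors. The $j$th cube has center $z_j$ and side $10\sqrt d\,s_j$. We call $s_j$ its *scale*. Given a height $h_j\in[2\sqrt d\,s_j,4\sqrt d\,s_j]$ and a length $0<\ell_j\le s_j$, define a *cone* and its *tip* by
$$G_j=\{x:0\le x_d\le h_j-\sqrt d\,|x'-z_j|\},$$
$$S_j=\{x:h_j-\sqrt d\,|x'-z_j|<x_d\le h_j+\ell_j-2\sqrt d\,|x'-z_j|\}.$$
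Both lie above the interior of the $j$th cube and inside $\Delta$. The apex of $G_j$ is $y_j=(z_j,h_j)$. The tip has volume $p_j=\gamma_d\ell_j^d$, where $\gamma_d$ depends only on $d$. The tips are disjoint, so $\sum p_j\le|\Delta|<1/2$.

Let $\mu_*$ be uniform on $K_*\cup\bigcup_jG_j$. Let $\nu_{j,1}$ be uniform on $S_j$, and let $\nu_{j,0}=\mu_*$. For bits $\omega_j\in\{0,1\}$, set
$$\mu_\omega=\Big(1-\sum_jp_j\Big)\mu_*+\sum_jp_j\nu_{j,\omega_j}.$$
The support of $\mu_\omega$ consists of the box, the cones, and the tips with $\omega_j=1$. It is the region over $[0,b]^{d-1}$ between level $-b$ and the graph of a nonnegative $2\sqrt d$-Lipschitz function. The density on this region lies between $1$ and $b^{-d}$. Hence (A2) and (A3) hold with constants depending only on $d$.

Given thresholds $t_j>0$, generate an observation as follows. Draw $V$ uniformly from $(0,1)$ and put $R=V^{-1/\alpha}$. Independently draw a label, equal to $j\ge1$ with probability $p_j$ and to $0$ otherwise.

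If the label is $j\ge1$ and $V\le t_j$, the observation *exposes* cone $j$, and $U$ is drawn from $\nu_{j,\omega_j}$. In all other cases $U$ is drawn from $\mu_*$. Finally put $\mathbf Z=R\,T^{-1}(U)$.

Given $V=t$, the law of $U$ is within total variation distance $\sum_{j:t_j<t}p_j$ of $\mu_\omega$. The resulting law therefore belongs to $\mathcal P$, with $\mu=\mu_\omega$, provided that
$$\sum_{j:\,t_j<t}p_j\le At^\rho\qquad(0<t\le1). \tag{4.1}$$

We make the law random by taking all heights and bits independent, with the heights uniform on their ranges and the bits fair. The set of exposed cones is independent of the heights and bits.

Suppose $J$ cones have common parameters $p,t$, and $npt\le1/8$. The number of observations exposing one of them is a binomial variable $X$ with mean at most $J/8$. Markov's inequality applied to $2^X$ gives
$$\mathbb P(\text{more than half of these cones are exposed})\le e^{J/8}2^{-J/2}\le e^{-J/5}. \tag{4.2}$$

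Every placement has a family of parallel walls
$$\{x:v\cdot x\in w+m^{-1}\mathbb Z\},\qquad|v|=1,\quad v_d\ge d^{-1/2},\quad w\in[0,1].$$
Choose one such family by a fixed rule. A cone of scale $s_j\ge1/m$ is *critical* if one of these walls, $\{v\cdot x=\theta\}$, satisfies
$$0<\theta-v\cdot y_j<\ell_j/\sqrt d.$$

For fixed $v$, the variable $v\cdot y_j$ is uniform on an interval of length at least $2/m$. Thus, for any interval $\Gamma$ of length at most $1/m$,
$$\mathbb P\big(v\cdot y_j\in\Gamma+m^{-1}\mathbb Z\big)\ge m|\Gamma|/2. \tag{4.3}$$
These events are independent for different cones.

**Lemma 4.1.** *For any procedure, let $Y$ be the number of unexposed cones that are critical for its placement. Under the random law above, the procedure is exact with probability at most $\mathbb E\,2^{-Y}$.*

*Proof.* We first show that $\mathrm{Rast}$ determines the bit of each critical cone. For $x\in G_j$,
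$$v\cdot(x-y_j)\le(1-\sqrt d\,v_d)\,|x'-z_j|\le0.$$
So $G_j$ lies strictly below the critical wall. The top of the tip, $(z_j,h_j+\ell_j)$, lies strictly above that wall. Some cell $M\subset\{v\cdot x\ge\theta\}$ therefore contains a part of $S_j$ of positive volume and misses $G_j$.

Points of $S_j$ satisfy $|x'-z_j|<s_j$ and $x_d>h_j-\ell_j>\sqrt d\,s_j$. The diameter of $M$ is at most $\sqrt d\,s_j$. Hence $M$ misses $K_*$ and lies above the interior of the $j$th cube, so it also misses all other cones and tips. It follows that $\mu_\omega(M)>0$ if and only if $\omega_j=1$.

Now condition on the heights, the labels, the sample, the bits of the exposed cones and the auxiliary randomness. This determines the output of the procedure, the number $Y$ and the cells just described. The unexposed bits remain independent and fair. The procedure must get $Y$ of them right, which has conditional probability $2^{-Y}$. ∎

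### 4.2 The minimax error probability

Recall $n_m$ and $\varepsilon$ from (1.1).

**Theorem 4.1.** *Let $m\ge m_0$.*

*(a) For every $n$ and every procedure whose placement depends only on auxiliary randomness,*
$$\sup_{\mathcal P}\mathbb P(\text{the procedure is not exact})\ge(1-e^{-cm})\big(1-e^{-c\min(\varepsilon,m)}\big).$$

*(b) If $n\ge n_m$ and $k=\lfloor(n^\rho m^{d-1})^{1/(1+\rho)}\rfloor$, then for the randomly shifted grid*
$$\sup_{\mathcal P}\mathbb P\big(\widetilde{\mathrm{Rast}}(k)\ne\mathrm{Rast}\big)\le C\varepsilon.$$

*In particular, the minimax error probability among the procedures in (a) has order $\min(1,\varepsilon)$. As $m\to\infty$, it tends to zero if and only if $n/n_m\to\infty$, and it tends to one if $n/n_m\to0$.*

*Proof.* For (a), use $J\asymp m^{d-1}$ cones of scale $1/m$, with common parameters
$$\ell=c_2\min(\varepsilon m^{-d},m^{-1}),\qquad p=\gamma_d\ell^d,\qquad t=(Jp/A)^{1/\rho},$$
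where $c_2\le1$. Then (4.1) holds. The definition of $\varepsilon$ gives
$$n\,m^{(d-1)/\rho}(\varepsilon m^{-d})^{d(1+1/\rho)}=1.$$
Hence $npt\le1/8$ if $c_2$ is small enough. By (4.2), at least $J/2$ cones are unexposed with probability at least $1-e^{-cm}$.

Condition on such an exposed set and on the placement. Both are independent of the heights. By (4.3), the unexposed cones are critical independently, each with probability at least $\beta=m\ell/(2\sqrt d)$. The conditional mean of $2^{-Y}$ is at most
$$(1-\beta/2)^{J/2}\le e^{-cm^d\ell}\le e^{-c\min(\varepsilon,m)}.$$
Lemma 4.1 gives the stated bound for the error probability averaged over the random law. The supremum over $\mathcal P$ is at least this average.

For (b), the assumption $n\ge n_m$ gives $m^{d^2}\le k<n$. Also $k(k/n)^\rho\le m^{d-1}$. Both terms in (2.1) are therefore at most $Cm^dk^{-1/d}\le C\varepsilon$. ∎

**Remark 4.1.** The choice of $k$ in (b) has $k(k/n)^\rho\asymp m^{d-1}$. For the law in Theorem 3.2(b), order $m^{d-1}$ of the selected observations then lie far from the support. The consistency condition of [14, Corollary 2.2] requires their expected number to vanish. The filtered estimator improves the threshold by working well outside that regime.

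### 4.3 Grids placed in response to the data

A data-driven placement can try to keep the walls away from all doubtful parts of the boundary. With slightly more doubtful tips, no placement avoids them all. Using all scales at once also gives a law that does not change with $m$.

**Theorem 4.2.** *There is a random law in $\mathcal P$, whose distribution does not depend on $m$ or $n$, with the following property. Suppose*
$$n=n(m)\le n_m(\log m)^{-4d(1+1/\rho)}.$$
*Take any sequence of procedures, which may shift and rotate the grid according to the data. For almost every realization of the law, the probability that the procedure is exact tends to zero as $m\to\infty$.*

*Proof.* For each $i\ge i_0$, with $i_0$ large, reserve a slab of $[0,b]^{d-1}$ of width $b/(2i^2)$ in the first coordinate. These slabs can be chosen disjoint. In the $i$th slab place a generation of
$$J_i\asymp i^{-2}2^{i(d-1)}$$
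cones of scale $2^{-i}$. Indexing the parameters by generation, set
$$\ell_i=i^42^{-id},\qquad p_i=\gamma_d\ell_i^d,\qquad t_i=\Big(A^{-1}\sum_{l\ge i}J_lp_l\Big)^{1/\rho}.$$
For large $i_0$ we have $\ell_i\le2^{-i-1}$. The thresholds decrease. If $i$ is the first generation with $t_i<t$, the left side of (4.1) equals $At_i^\rho$. Hence (4.1) holds.

Given a large $m$, choose $i$ with $2^i\le m<2^{i+1}$. Since
$$\sum_{l\ge i}J_lp_l\le Ci^{4d-2}2^{-i(d^2-d+1)},$$
we obtain
$$np_it_i\le C\,\frac n{n_m}(\log m)^{4d(1+1/\rho)-2/\rho}\longrightarrow0.$$
By (4.2), at least $J_i/2$ cones of this generation are unexposed, except on an event of probability $e^{-J_i/5}$. Condition on such an exposed set.

Choose a net of the admissible pairs $(v,w)$ with accuracy $\ell_i/(10\sqrt d)$ in each of $v$ and $w$. It can be taken to have at most $m^C$ elements. Call a cone of generation $i$ *central* for a net point if, for some $\theta\in w+m^{-1}\mathbb Z$,
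$$\frac{\ell_i}{3\sqrt d}\le\theta-v\cdot y_j\le\frac{2\ell_i}{3\sqrt d}.$$
Since $|y_j|\le1$, such a cone is critical for every pair approximated by that net point.

For a fixed net point, (4.3) shows that the unexposed cones are central independently, each with probability at least $m\ell_i/(6\sqrt d)$. Their expected number is at least $cJ_im\ell_i\ge ci^2$.

We apply Chernoff's bound and take a union bound over the net. Except on an event of probability $m^Ce^{-ci^2}$, every placement has at least $ci^2$ unexposed critical cones. This includes whichever placement the procedure selects.

By Lemma 4.1, the probability of exact recovery, averaged over the random law, is at most
$$e^{-J_i/5}+m^Ce^{-ci^2}+2^{-ci^2}\le e^{-c(\log m)^2}$$
for large $m$. These bounds are summable. By Fubini's theorem, the success probabilities are summable for almost every realization of the law, and so they tend to zero. ∎

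### 4.4 Final thoughts

Exact recovery costs much more than approximation, because the exponent of $m$ is quadratic in the dimension. For three risks and $\rho=1$, the minimax threshold is $n\asymp m^7$, and the estimator of [14] needs $m^8$. For four risks the corresponding orders are $m^{16}$ and $m^{18}$. In worst-case terms, filtering improves the exponent, while moving the grid does not.

Some questions remain. Theorem 4.2 does not determine whether a logarithmic gain from data-driven placement is attainable. The lower bounds for arbitrary procedures use Lipschitz supports, and an estimator that exploits convexity or smoothness may do better on those smaller classes. The filtered estimator requires $c_0$, and its choice of $k$ requires $\rho$. Finally, we have treated data that are already standardized, and the target has been the cells of positive mass. Rank transformed data and the level sets $\{M:\mu(M)>q\}$ need a separate analysis.
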